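\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{A Banach Space Chernoff Bound for Markov Chains\\ via a Halving Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\{Y_i\}_{i=1}^{\infty}$ be a stationary Markov chain with a spectral gap, and let $f_1,\ldots,f_n$ be centered functions with values in the unit ball of a $k$-dimensional Banach space.
Rao bounded the mean and the tail of $\|f_1(Y_1)+\cdots+f_n(Y_n)\|$ in terms of $k$, the gap, and the expected norm of a Gaussian sum, using generic chaining, the majorizing measures theorem, and a Bernstein inequality for Markov chains.
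We give a short, self-contained proof of both bounds.
It takes a union bound at the largest usable parameter of the moment generating function, and then repeatedly halves the parameter by the Cauchy--Schwarz inequality and a translation of the Gaussian measure.
The constants are explicit, and the chain need not be reversible.
\end{abstract}

\section{Introduction}

The Chernoff bound gives Gaussian tails for a sum of independent bounded scalars by estimating its moment generating function.
Versions of it hold for matrices~\cite{AW02,T12} and for uniformly smooth Banach spaces~\cite{N12}.

Independence can also be relaxed.
Gillman~\cite{G98} proved a Chernoff bound for scalars sampled along a Markov chain, in which the exponent is multiplied by the spectral gap.
Later refinements include~\cite{L98,H08,CLLM12,P15,JSF18}.

The two extensions were combined for matrices in~\cite{GLSS18,NSW24} and for $\ell_p$ spaces in~\cite{NRR20}.
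For an arbitrary norm, Rao proved the following theorem.
His statement assumes reversibility and leaves the constants unspecified.

\begin{theorem}[Theorem 1.3 in~\cite{R25}]\label{thm:main}
Let $\{Y_i\}_{i=1}^{\infty}$ be a stationary Markov chain on $[N]$ with transition matrix $A$ and $Y_1\sim\mu$.
Put $E_\mu=\one\mu^*$, and suppose that $\lambda=\|A-E_\mu\|_{L_2(\mu)\to L_2(\mu)}<1$.
Let $(X,\|\cdot\|)$ be a real Banach space of dimension $k$, and let $f_1,\ldots,f_n:[N]\to X$ satisfy $\E[f_i(Y_i)]=0$ and $\|f_i(v)\|\leq1$ for all $i$ and $v$.
Define
\[
S=\sum_{i=1}^n f_i(Y_i),\qquad
G=\sum_{i=1}^n\sum_{v=1}^N g_v^{(i)}f_i(v),\qquad
L=\E\|G\|,
\]
where the $g_v^{(i)}\sim\mathcal N(0,\mu_v)$ are independent.
Then
\[
\E\|S\|\leq\frac{26k}{1-\lambda}+\frac{180L}{\sqrt{1-\lambda}}.
\]
\end{theorem}

He also proved a deviation bound.

\begin{theorem}[Theorem 1.4 in~\cite{R25}]\label{thm:tail}
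There are universal constants $C_1,C_2>0$ such that, under the same assumptions, every $u>0$ satisfies
\[
\Pr[\|S\|\geq u]\leq C_1\exp\left(-C_2(1-\lambda)\min\left\{\frac uk,\frac{u^2}{L^2}\right\}\right).
\]
\end{theorem}

The proof in~\cite{R25} has four ingredients: Paulin's Bernstein inequality~\cite{P15}, generic chaining with two distances~\cite[Theorem 4.5.13]{T21}, the majorizing measures theorem~\cite{T87} to bound the functional $\gamma_2$, and nets at all scales to bound the functional $\gamma_1$.
In this note the first is replaced by a direct estimate of one operator norm (Lemma~\ref{lem:scalar}).
The other three are replaced by one net and a half-page induction (Theorem~\ref{thm:halving}).
Both are proved in full.

The idea is as follows.
Up to a factor of $2$, the norm is a maximum of at most $5^k$ linear functionals.
A union bound in the moment generating function at parameter $\beta$ loses the factor $5^k$, which adds $k\log(5)/\beta$ to the bound on the maximum.
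This is affordable when $\beta$ is of order $1-\lambda$, but the variance term, which is proportional to $\beta$, is then too large.
We show that $\beta$ can be halved while the lost factor is replaced by its square root, so that the additive loss stays the same.
The price of a halving is an increment of a local Gaussian width, and these increments telescope.

Several proofs of the majorizing measures theorem, and of the subgaussian comparison theorem that follows from it, have appeared recently; see Liu~\cite{L25}, van Handel~\cite{vH25} and Zadik~\cite{Z26}.
Song and Talagrand~\cite{ST26} deduce the convex-order form of the comparison from~\cite{T87}.
The comparison theorem does not apply to $S$ as it stands, because the variance controls the moment generating function only on a bounded range of parameters.

The closest earlier work is that of Khribch and Ch\'erief-Abdellatif~\cite{KC26}.
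They prove the subgaussian comparison, in convex order and with a much better constant than ours, by estimating the maximizer from Gaussian observations at all noise levels.
Their argument uses posterior means, inequalities between mutual information and estimation error, and an optimal transport identity.
They also mention a note of Zhivotovskiy based on projection integrals and testing, which we have not seen.
Our argument likewise perturbs points by Gaussian noise at many scales, but the induction reduces it to a single step, involving one Gaussian vector and two fixed points.

What we contribute is this induction; its ingredients are known.
Eq.~\eqref{eq:width} below is a one-step form of the integral identities for Gaussian width of Pathak and Zhivotovskiy~\cite[Theorem 2.2]{PZ26} and Zadik~\cite[Proposition 2.3]{Z26}.
Telescoping a penalized optimum over scales appears earlier in van Handel's interpolation method~\cite{vH18}.
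Eq.~\eqref{eq:shift} is the translation argument familiar from the dual Sudakov inequality~\cite[Section 3.3]{LT91}.

\subsection{Matrix-valued random variables}

The dimension enters the proof only through the size of the net.
For $d\times d$ matrices under the operator norm, a smaller net replaces $k=d^2$ by $O(d)$, and for $\ell_\infty^k$ it replaces $k$ by $O(\log(2k+1))$.
In this way Section~\ref{sec:sharp} also recovers the two refinements in~\cite[Section 3.1]{R25}.

\subsection{Future work}

Rao asks whether the first term in Theorem~\ref{thm:main} can be deleted.
Some additive term is needed, even for $\lambda=0$: if $n=1$ and $f_1(Y_1)$ is uniform on $\{\pm e_1,\ldots,\pm e_k\}\subseteq\ell_\infty^k$, then $\|S\|=1$ while $L\leq\sqrt{2\log(2k)/k}$.
We do not determine the smallest valid term for a given space.

\section{Preliminaries}

Throughout, $\delta=1-\lambda\in(0,1]$ and logarithms are natural.
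States with $\mu_v=0$ are almost surely never visited, and we discard them.
For $x\in\R^N$, write $\E_\mu[x]=\sum_v\mu_vx_v$ and $\|x\|_{L_2(\mu)}^2=\E_\mu[x^2]$.
The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$, and $B^*$ is the closed unit ball of the dual of $X$.

Let $Z$ be a standard Gaussian vector in $\R^m$.
For bounded measurable $F:\R^m\to\R$ and $a\in\R^m$, a change of variables and Jensen's inequality give
\begin{equation}\label{eq:shift}
\log\E\, e^{F(Z)}
=\log\E\, e^{F(Z+a)-\langle a,Z\rangle-\|a\|_2^2/2}
\geq\E F(Z+a)-\frac{\|a\|_2^2}{2}.
\end{equation}

\subsection{Halving}

Let $T\subseteq\R^m$ be finite and nonempty.
Let $\pi(x)$ be the point of $T$ nearest to $x$, with ties broken by a fixed ordering of $T$.

\begin{definition}
The Gaussian width of $T$, and its local width at $t\in T$ with parameter $\beta>0$, are
\[
w(T)=\E\max_{p\in T}\langle Z,p\rangle,
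\qquad
w_\beta(t)=\E\max_{p\in T}\left\{\langle Z,p-t\rangle-\beta\|p-t\|_2^2\right\}.
\]
\end{definition}

Taking $p=t$ shows that $w_\beta(t)\geq0$, and dropping the penalty shows that $w_\beta(t)\leq w(T)$.
By completing the square, the maximum in $w_{2\beta}(t)$ is attained at $t'=\pi(t+Z/(4\beta))$.
Using the same point as a candidate in $w_\beta(t)$ gives
\begin{equation}\label{eq:width}
w_\beta(t)\geq w_{2\beta}(t)+\beta\,\E\|t'-t\|_2^2.
\end{equation}

\begin{theorem}\label{thm:halving}
Let $b>0$, and let $(W_t)_{t\in T}$ be real random variables such that
\begin{equation}\label{eq:incr}
\E\, e^{\beta(W_t-W_s)}\leq e^{\beta^2\|t-s\|_2^2}
\qquad\text{for all } s,t\in T\text{ and }0<\beta\leq b.
\end{equation}
Then for all $s\in T$ and $0<\beta\leq b$,
\[
\log\E\exp\left(\beta\max_{t\in T}(W_t-W_s)\right)
\leq\beta\left(\frac{2\log|T|}{b}+28w(T)\right)+12\beta^2\max_{t\in T}\|t-s\|_2^2.
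\]
\end{theorem}

\begin{proof}
Define
\[
M_\beta(s)=\max_{t\in T}\left\{W_t-W_s-12\beta\|t-s\|_2^2-28w_\beta(t)\right\}.
\]
Since $w_\beta(t)\leq w(T)$, it suffices to show that for $0<\beta\leq b$,
\begin{equation}\label{eq:ind}
\E\, e^{\beta M_\beta(s)}\leq|T|^{2\beta/b}\qquad\text{for all }s\in T.
\end{equation}
If $b/2<\beta\leq b$, bound the maximum of the exponentials by their sum.
By Eq.~\eqref{eq:incr} and $w_\beta\geq0$, the left side is at most $|T|$, so Eq.~\eqref{eq:ind} holds.
By induction, it remains to deduce Eq.~\eqref{eq:ind} for $\beta\leq b/2$ from the same statement for $2\beta$.

Fix $s$, and for $p\in T$ put
\[
R(p)=W_p-W_s-2\beta\|p-s\|_2^2+M_{2\beta}(p).
\]
The Cauchy--Schwarz inequality, Eq.~\eqref{eq:incr} and the induction hypothesis give
\begin{equation}\label{eq:cs}
\E\, e^{\beta R(p)}
\leq\left(\E\, e^{2\beta(W_p-W_s)-4\beta^2\|p-s\|_2^2}\right)^{1/2}
\left(\E\, e^{2\beta M_{2\beta}(p)}\right)^{1/2}
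\leq|T|^{2\beta/b}.
\end{equation}

Now fix an outcome of $W$, let $t$ attain the maximum in $M_\beta(s)$, and let $\E_Z$ denote the average over an independent $Z$.
Using $t$ as a candidate in $M_{2\beta}(p)$, and then $\|p-s\|_2^2\leq2\|p-t\|_2^2+2\|t-s\|_2^2$, we have for every $p\in T$,
\begin{align*}
R(p)&\geq W_t-W_s-2\beta\|p-s\|_2^2-24\beta\|p-t\|_2^2-28w_{2\beta}(t)\\
&\geq W_t-W_s-4\beta\|t-s\|_2^2-28\left(w_{2\beta}(t)+\beta\|p-t\|_2^2\right).
\end{align*}
Take $p=t'=\pi(t+Z/(4\beta))$ and average.
By Eq.~\eqref{eq:width} and the choice of $t$,
\[
\E_Z R(t')\geq M_\beta(s)+8\beta\|t-s\|_2^2.
\]
Translating $Z$ by $a=4\beta(t-s)$ turns $s'=\pi(s+Z/(4\beta))$ into $t'$.
Hence, by Eq.~\eqref{eq:shift},
\[
\log\E_Z\, e^{\beta R(s')}\geq\beta\,\E_Z R(t')-8\beta^2\|t-s\|_2^2\geq\beta M_\beta(s).
\]
So $e^{\beta M_\beta(s)}\leq\sum_{p\in T}\Pr[s'=p]\,e^{\beta R(p)}$ for every outcome of $W$, with weights that do not depend on $W$.
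Taking expectations and applying Eq.~\eqref{eq:cs} proves Eq.~\eqref{eq:ind}.
\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:tail}}

We first prove the scalar estimate that supplies Eq.~\eqref{eq:incr}.
Bernstein bounds of this kind are known with better constants~\cite{P15,JSF18}.
The proof uses the standard splitting of a vector into its constant and centered parts, as in~\cite{H08,CLLM12}; see also~\cite{K26} for a short operator proof of Hoeffding bounds.

\begin{lemma}\label{lem:scalar}
Let $\{Y_i\}_{i=1}^\infty$ be as in Theorem~\ref{thm:main}, and let $h_1,\ldots,h_n:[N]\to[-\delta/2,\delta/2]$ satisfy $\E_\mu[h_i]=0$.
Then
\[
\E\exp\left(\sum_{i=1}^n h_i(Y_i)\right)\leq\exp\left(\frac{10}{\delta}\sum_{i=1}^n\E_\mu[h_i^2]\right).
\]
\end{lemma}

\begin{proof}
All norms in this proof refer to $L_2(\mu)$.
Let $D_i$ denote multiplication by $e^{h_i}$.
The left side equals $\E_\mu[D_1AD_2A\cdots D_nA\one]\leq\prod_i\|D_iA\|$, so it suffices to show that $\|D_iA\|^2\leq1+20\|h_i\|^2/\delta$.

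Drop the index $i$, and write an arbitrary $x\in\R^N$ as $a\one+y$ with $\E_\mu[y]=0$.
Then $Ax=a\one+z$, where $z=(A-E_\mu)y$ satisfies $\|z\|\leq\lambda\|y\|$ and, by stationarity, $\E_\mu[z]=0$.
For $|r|\leq1$ we have $e^r\leq1+r+r^2$ and $|e^r-1|\leq2|r|$.
Also $e^{2h}\lambda\leq e^\delta(1-\delta)\leq1$.
Therefore
\begin{align*}
\|DAx\|^2
&=a^2\,\E_\mu[e^{2h}]+2a\,\E_\mu[(e^{2h}-1)z]+\E_\mu[e^{2h}z^2]\\
&\leq a^2(1+4\|h\|^2)+8|a|\,\|h\|\,\|y\|+\lambda\|y\|^2.
\end{align*}
The middle term is at most $16a^2\|h\|^2/\delta+\delta\|y\|^2$.
As $\lambda+\delta=1$ and $a^2+\|y\|^2=\|x\|^2$, the total is at most $(1+20\|h\|^2/\delta)\|x\|^2$.
\end{proof}

Inserting this estimate into Theorem~\ref{thm:halving} bounds the moment generating function of $\|S\|$.
Let
\[
\sigma^2=\sup_{\xi\in B^*}\sum_{i=1}^n\E\left[\xi(f_i(Y_i))^2\right]=\sup_{\xi\in B^*}\E\left[\xi(G)^2\right].
\]

\begin{corollary}\label{cor:mgf}
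Under the assumptions of Theorem~\ref{thm:main}, let $V\subseteq B^*$ be a finite set that contains $0$ and satisfies $\|x\|\leq2\max_{\xi\in V}\xi(x)$ for all $x\in X$.
Then for $0<\theta\leq\delta/8$,
\[
\log\E\, e^{\theta\|S\|}\leq\theta K+\frac{480\,\theta^2\sigma^2}{\delta},
\qquad\text{where }K=\frac{16\log|V|}{\delta}+\frac{180L}{\sqrt\delta}.
\]
In particular, $\E\|S\|\leq K$.
\end{corollary}

\begin{proof}
Put $\kappa=\sqrt{10/\delta}$.
Define $T=\{t_\xi:\xi\in V\}\subseteq\R^{n\times N}$ and $(W_t)_{t\in T}$ by
\[
t_\xi(i,v)=\kappa\sqrt{\mu_v}\,\xi(f_i(v)),\qquad W_{t_\xi}=\xi(S).
\]
This is well defined because $t_\xi$ determines every $\xi(f_i(v))$.
For $\xi,\eta\in V$ and $0<\beta\leq\delta/4$, the functions $h_i=\beta(\xi-\eta)\circ f_i$ are centered and bounded by $\delta/2$ in absolute value.
Lemma~\ref{lem:scalar} thus gives Eq.~\eqref{eq:incr} with $b=\delta/4$.

The family $(\langle Z,t_\xi\rangle)_{\xi\in V}$ has the same law as $(\kappa\,\xi(G))_{\xi\in V}$, so $w(T)\leq\kappa L$ and $\|t_\xi\|_2\leq\kappa\sigma$.
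Since $\|S\|\leq2\max_{t\in T}W_t$ and $W_0=0$, Theorem~\ref{thm:halving} with $s=0$ and $\beta=2\theta$ yields
\[
\log\E\, e^{\theta\|S\|}\leq2\theta\left(\frac{8\log|V|}{\delta}+28\kappa L\right)+48\,\theta^2\kappa^2\sigma^2.
\]
This proves the first claim, as $56\sqrt{10}<180$.
For the second, use $\theta\,\E\|S\|\leq\log\E\, e^{\theta\|S\|}$, divide by $\theta$, and let $\theta\to0$.
\end{proof}

It remains to choose $V$.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:tail}]
Let $V$ be a maximal subset of $B^*$ that contains $0$ and whose points are at pairwise distance greater than $1/2$ in the dual norm.
The balls of radius $1/4$ around these points are disjoint and lie in $\frac54B^*$, so $|V|\leq5^k$ by comparing volumes.
Given $x\in X$, choose $\eta\in B^*$ with $\eta(x)=\|x\|$.
By maximality some $\xi\in V$ is within $1/2$ of $\eta$, and then $\xi(x)\geq\|x\|/2$.
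Corollary~\ref{cor:mgf} now gives Theorem~\ref{thm:main}, as $16\log5<26$.

For Theorem~\ref{thm:tail}, we may assume that $\sigma>0$, and hence $k\geq1$, since otherwise $S=0$.
For $r>0$, Markov's inequality and Corollary~\ref{cor:mgf} with $\theta=\delta\min\{1/8,\,r/(960\sigma^2)\}$ give
\begin{equation}\label{eq:dev}
\Pr[\|S\|\geq K+r]\leq e^{-\theta r/2}
=\exp\left(-\delta\min\left\{\frac r{16},\frac{r^2}{1920\sigma^2}\right\}\right).
\end{equation}
For $\xi\in B^*$, the variable $\xi(G)$ is a centered Gaussian, so $\E[\xi(G)^2]\leq2(\E|\xi(G)|)^2\leq2L^2$.
Thus $\sigma^2\leq2L^2$.

Let $q=\delta\min\{u/k,u^2/L^2\}$ and $C_2=1/15360$.
If $u\geq2K$, then Eq.~\eqref{eq:dev} with $r=u/2$ gives $\Pr[\|S\|\geq u]\leq e^{-C_2q}$.
If $u<2K$, then $u\leq104k/\delta$ or $u\leq720L/\sqrt\delta$.
In either case $q\leq720^2$, and the bound is trivial with $C_1=e^{720^2C_2}$.
\end{proof}

\subsection{Sharper versions of Theorem~\ref{thm:main}}\label{sec:sharp}

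Corollary~\ref{cor:mgf} does not require $V$ to be a net of the whole dual ball.
Smaller choices give Theorems 3.3 and 3.4 of~\cite{R25}.

\begin{theorem}
If $X$ is the space of real $d\times d$ matrices with the $\ell_2\to\ell_2$ operator norm, then $26k$ can be replaced by $71d$ in Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
By the same volume argument, the Euclidean unit ball of $\R^d$ has a $1/4$-net that contains $0$ and has at most $9^d$ points.
Let $V$ consist of the functionals $H\mapsto\langle x,Hy\rangle$ with $x$ and $y$ in the net.
Moving a top pair of singular vectors of $H$ to the net changes $\langle x,Hy\rangle$ by at most $\|H\|/2$.
So Corollary~\ref{cor:mgf} applies, and $16\log|V|\leq16d\log81\leq71d$.
\end{proof}

\begin{theorem}
If $X=\ell_\infty^k$, then $26k$ can be replaced in Theorem~\ref{thm:main} by $16\log(2k+1)$, which is $O(\log k)$ for $k\geq2$.
\end{theorem}

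\begin{proof}
Apply Corollary~\ref{cor:mgf} with $V$ consisting of $0$, the coordinate functionals, and their negatives.
\end{proof}

\end{document}
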